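# A Note on Robust Combinatorial Optimization with Generalized Interval Uncertainty beyond Laminar Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study min-max combinatorial optimization where the weights lie in intervals and the total deviations of $m$ subsets of items are bounded from below and above. It is known that $2^m$ nominal problems suffice when the subsets form a laminar family. We prove that $2^m$ suffice whenever the incidence matrix of the family is totally unimodular. Moreover, $3^m$ suffice if no item is in more than two subsets, and $\lceil\Delta/2\rceil(\Delta+1)^m$ suffice if all subdeterminants are at most $\Delta$ in absolute value. We give lower bounds for deterministic algorithms that access the feasible set only through a nominal solver, with no limit on the number of items. In this model, the first bound is optimal, the other two are optimal up to constant factors for fixed $\Delta$, and arbitrary families can require $2^{(1-o(1))m^2}$ nominal problems.

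**Keywords** robust combinatorial optimization, interval uncertainty, budgeted uncertainty, total unimodularity, oracle complexity.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items and $X\subseteq\{0,1\}^n$ a nonempty set of feasible solutions. For a row vector $c$ of weights, the nominal problem is

$$(CO)\qquad \min_{x\in X} cx .$$

If we only know that $c$ belongs to an uncertainty set $U$, we solve instead

$$RCO(U)\qquad \min_{x\in X}\max_{c\in U} cx .$$

We work with the uncertainty set $U_{G-dev}$ introduced by Yaman [15]. Let $K=\{1,\dots,m\}$ with $m\ge1$. We are given an interval $[l_i,u_i]$ for each $i\in N$, and a set $N_k\subseteq N$ with bounds $0\le\lambda_k\le\Lambda_k$ for each $k\in K$. Then $U_{G-dev}$ consists of the vectors $c$ with $c_i=l_i+\delta_i$ for $i\in N$, where

$$\lambda_k\le\sum_{i\in N_k}\delta_i\le\Lambda_k\qquad k\in K,\tag{1}$$

$$0\le\delta_i\le u_i-l_i\qquad i\in N.\tag{2}$$

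We assume that this set is nonempty. We denote by $A\in\{0,1\}^{m\times n}$ the incidence matrix of the family $N_1,\dots,N_m$, by $a_i$ its $i$-th column and by $r\le m$ its rank.

Goerigk and Lendl [6] show that $2^m$ nominal problems suffice to solve the robust problem if the family is a partition and $\lambda=0$. Yaman [15] obtains the same number, with lower bounds allowed, if the family is laminar, i.e., if any two of its sets are disjoint or nested. In this note, we ask how many nominal problems are needed when the sets cross.

Crossing sets appear as soon as items are grouped in two ways. If an item is a product sold in a store, one may have bounds on the demand of product categories and also on the demand of sales regions. Each grouping is laminar but their union is not. Bounds on overlapping time windows are another example. In both cases $A$ is totally unimodular, i.e., its subdeterminants are $0$ or $\pm1$. This holds for every union of two laminar families [12, Theorem 41.11] and for every family of intervals [11, Section 19.3].

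The proof in [15] counts the basic solutions of the dual of the worst-case problem. When sets cross, there can be more than $2^m$ of these. The following example shows that we need not use all of them.

▶ **Example.** Let $N=\{1,2,3\}$, $N_1=\{1,2\}$, $N_2=\{2,3\}$, $l=(0,0,0)$, $u=(4,4,2)$, $\lambda=(0,3)$ and $\Lambda=(4,5)$. As $x$ ranges over $\{0,1\}^3$, the multipliers of constraints (1) take six values in basic dual solutions: $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$ and $(-1,1)$.

Now solve the worst-case problem only for the four symmetric differences of subfamilies, $\emptyset$, $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. This gives the multipliers $(0,0)$, $(1,0)$, $(0,1)$ and $(1,-1)$. Each yields an affine upper bound on the worst-case weight, and one can check that, for all $x\in\{0,1\}^3$,

$$\max_{c\in U_{G-dev}}cx=\min\{4x_1+4x_2+2x_3,\;\;4+2x_3,\;\;5+4x_1,\;\;3+4x_2+2x_3\}.$$

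So four nominal problems are enough, whatever $X$ is.

Our main result shows that this procedure works for every totally unimodular matrix and extends it to other matrices.

▶ **Theorem 1.** *Problem $RCO(U_{G-dev})$ can be solved by solving at most*

*(i) $2^r$ nominal problems if $A$ is totally unimodular;*

*(ii) $3^r$ nominal problems if every item belongs to at most two of the sets $N_1,\dots,N_m$;*

*(iii) $\lceil\Delta/2\rceil(\Delta+1)^r$ nominal problems if we are given a positive integer $\Delta$ that bounds the absolute values of all subdeterminants of $A$.*

*The weights of these problems do not depend on $X$. For rational data, the time needed to compute them is at most the stated number times a polynomial in the input size.*

Part (i) contains the results of [6] and [15]. Unlike in those papers, the choice of nominal problems depends on the numerical bounds in (1) and (2), and we make it by solving linear programs that do not involve $X$.

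To state lower bounds, we consider deterministic algorithms that know the uncertainty set and access $X$ only through a solver. Given any $c\in\mathbb R^n$, the solver returns some optimal solution of $CO$. The calls may be adaptive, and the algorithm must return an optimal solution of the robust problem for every $X$ and every such solver. We say that a family *requires* $M$ nominal problems if there are data $l\ge0$, $u$, $\lambda$ and $\Lambda$ for which every such algorithm makes at least $M$ calls on some $X$.

A *replication* of a family is obtained by adding items, each belonging to exactly the same sets as some existing item. Replication preserves $m$, $r$ and the hypotheses of Theorem 1.

▶ **Theorem 2.** *The following hold when the number of items is not restricted.*

*(i) Every family of rank $r\ge1$ has a replication that requires $2^r$ nominal problems.*

*(ii) Suppose that each set $N_k$ contains an item that belongs to no other set. If $A$ is not totally unimodular, then some replication requires $2^m+1$ nominal problems.*

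*(iii) For all integers $\Delta\ge2$ and $m\ge\Delta+2$, there is a family of $m$ sets with subdeterminants at most $\Delta$ in absolute value that requires $(\Delta+1)^{m-\Delta-1}$ nominal problems. For $\Delta=2$, every item of this family is in at most two sets.*

*(iv) There are families of $m$ sets that require $2^{(1-o(1))m^2}$ nominal problems as $m\to\infty$.*

*In (iii) and (iv), one can take $\lambda=0$.*

Thus, for each fixed $\Delta$, the worst-case number of nominal problems is $\Theta((\Delta+1)^m)$, and for $\Delta=1$ it is exactly $2^m$. Among families in which each set has an item of its own, the bound $2^m$ holds for all replications and all data if and only if $A$ is totally unimodular. Part (iv) matches the upper bound of Corollary 5 up to the $o(1)$ term.

Section 2 discusses earlier work and gives the formulation that we use. Sections 3 and 4 prove the two theorems, and Section 5 contains some final remarks.

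## 2 Related results and a dual formulation

Reductions of this type go back to Bertsimas and Sim [2], who solve the problem with one cardinality budget through $n+1$ nominal problems. Poss [9] treats a fixed number of knapsack constraints with nonnegative coefficients. Omer, Poss and Rougier [8] extend this to polytopes defined by variable bounds and a fixed number of arbitrary linear constraints. Their result applies to $U_{G-dev}$ for any family and gives $n^{O(m)}$ nominal problems.

These results rest on enumerating basic dual solutions. The dependence on $n$ can be removed by observing that equal columns of $A$ give the same solutions. This yields a bound of $2^{O(m^2)}$ in general, and of $2^{O(m\log m)}$ for the union of two partitions or for items that are in at most two sets. For the last two cases, Theorem 1 gives $2^m$ and $3^m$.

Our proof keeps only one dual solution from each residue class. Counting integer points by parity is familiar from the theorem of Doignon [5], Bell [1] and Scarf [10], although we do not use that theorem. For the lower bounds, we hide one good solution from the solver. This is a standard technique, used in robust optimization by Buchheim [4], and our version of it resembles the hiding sets of Kaibel and Weltge [7].

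Let $d_i=u_i-l_i$ for $i\in N$, and write $t^+=\max\{t,0\}$. For $p\in\mathbb R^n$, define

$$g_p(y)=\sum_{k\in K}\max\{\Lambda_ky_k,\lambda_ky_k\}+\sum_{i\in N}d_i\,(p_i-a_i^\top y)^+,\qquad y\in\mathbb R^m .$$

This function is convex and piecewise linear. Since (1)–(2) is feasible and bounded, linear programming duality gives

$$\max\Big\{\sum_{i\in N}p_i\delta_i:\text{(1)–(2)}\Big\}=\min_{y\in\mathbb R^m}g_p(y),\tag{3}$$

and the minimum is attained. Here $y_k$ is the difference of the multipliers of the two inequalities in (1), and the multipliers of (2) have been eliminated. This is the dual used in [15].

Let $F(x)=\max_{c\in U_{G-dev}}cx$, and define

$$\gamma(y)=g_0(y),\qquad c_i(y)=l_i+d_i\big((1-a_i^\top y)^+-(-a_i^\top y)^+\big)\quad\text{for } i\in N.$$

Note that $c_i(y)\in[l_i,u_i]$. For $x\in\{0,1\}^n$, checking the two values of each $x_i$ gives $lx+g_x(y)=\gamma(y)+c(y)x$. Hence

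$$F(x)=lx+\min_{y\in\mathbb R^m}g_x(y)=\min_{y\in\mathbb R^m}\big(\gamma(y)+c(y)x\big).\tag{4}$$

## 3 Proof of Theorem 1

We begin with the usual exchange of two minimizations.

▶ **Lemma 3.** *If a finite set $Y\subset\mathbb R^m$ contains a minimizer of $g_x$ for every $x\in\{0,1\}^n$, then $RCO(U_{G-dev})$ can be solved by solving the nominal problems with weights $c(y)$, $y\in Y$.*

**Proof.** The last minimum in (4) can be restricted to $Y$. So

$$\min_{x\in X}F(x)=\min_{y\in Y}\Big(\gamma(y)+\min_{x\in X}c(y)x\Big).$$

If $(\hat y,\hat x)$ attains the right hand side, then $F(\hat x)\le\gamma(\hat y)+c(\hat y)\hat x$, and $\hat x$ is optimal. ◀

The function $g_p$ may have several minimizers, and we need a consistent way to choose one. Let

$$\Phi_p(y)=\big(g_p(y),\ \|y\|_1,\ y_1,\dots,y_m\big),$$

and let $y(p)$ be the point at which $\Phi_p$ is lexicographically smallest. The minimizers of $g_p$ form a nonempty closed set, and those of smallest norm form a nonempty compact set. Hence $y(p)$ exists and is unique. It can be computed by solving $m+2$ linear programs. We write $\prec$ and $\preceq$ for the lexicographic order.

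▶ **Lemma 4.** *For every $p\in\mathbb R^n$, the point $y(p)$ satisfies $m$ linearly independent equations, each of the form $a_i^\top y=p_i$ or $y_k=0$.*

**Proof.** Let $y=y(p)$ and suppose that the claim is false. Then some $v\ne0$ is orthogonal to the left hand sides of all equations of these forms that $y$ satisfies. Each term of $g_p$ and of the norm is either affine near $y$ or constant along $v$. So $\Phi_p(y+\epsilon v)=\Phi_p(y)+\epsilon\Psi$ for a fixed vector $\Psi$ and all small $|\epsilon|$. The last $m$ entries of $\Psi$ are those of $v$, so $\Psi\ne0$. For one of the two signs of $\epsilon$, we get $\Phi_p(y+\epsilon v)\prec\Phi_p(y)$, a contradiction. ◀

Lemma 4 gives the enumeration bound mentioned in Section 2. It is the argument of [8, 9] specialized to 0/1 columns, and we record it for comparison with Theorem 2(iv).

▶ **Corollary 5.** *For any family of $m$ sets, $2^{m^2+1}$ nominal problems suffice.*

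**Proof.** For $x\in\{0,1\}^n$, the point $y(x)$ solves a nonsingular system whose coefficients and right hand sides are 0 or 1. Up to the order of the equations, there are at most $\binom{2^m}{m}2^m\le 2^{m^2}2^m/m!\le2^{m^2+1}$ such systems. Apply Lemma 3 to their solutions. ◀

The next lemma is the key step. It shows that $y(x)$ can be recovered from those values $a_i^\top y(x)$ that lie in $[0,1]$, even if we do not know which items they belong to and the remaining values are replaced by arbitrary numbers in $[0,1]$.

▶ **Lemma 6.** *Let $x\in\{0,1\}^n$ and $y=y(x)$. If $p\in[0,1]^n$ satisfies $p_i=a_i^\top y$ for all $i\in N$ with $0\le a_i^\top y\le1$, then $y(p)=y$.*

**Proof.** We first show that, for all $z$ sufficiently close to $y$ and all $i\in N$,

$$(p_i-a_i^\top z)^+-(p_i-a_i^\top y)^+\ \ge\ (x_i-a_i^\top z)^+-(x_i-a_i^\top y)^+.\tag{5}$$

There are three cases.

**Case 1:** $a_i^\top y<0$. Then $a_i^\top z<0$. As $p_i,x_i\ge0$, both sides of (5) equal $a_i^\top y-a_i^\top z$.

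**Case 2:** $a_i^\top y>1$. Then $a_i^\top z>1$. As $p_i,x_i\le1$, all four terms are zero.

**Case 3:** $0\le a_i^\top y\le1$. Then $p_i=a_i^\top y$, and (5) reads $(x_i-a_i^\top z)^+\le(x_i-p_i)^++(p_i-a_i^\top z)^+$. This holds because $(s+t)^+\le s^++t^+$.

Multiplying (5) by $d_i\ge0$ and summing gives $g_p(z)-g_p(y)\ge g_x(z)-g_x(y)$. The vectors $\Phi_p$ and $\Phi_x$ differ only in their first entry. Therefore, for all $z$ close to $y$,

$$\Phi_p(z)-\Phi_p(y)\ \succeq\ \Phi_x(z)-\Phi_x(y)\ \succeq\ 0.\tag{6}$$

Suppose that $y(p)\ne y$, so that $\Phi_p(y(p))\prec\Phi_p(y)$. Let $z=(1-\epsilon)y+\epsilon\,y(p)$ with $\epsilon>0$ small. All entries of $\Phi_p$ are convex, and a componentwise inequality implies the lexicographic one. Hence

$$\Phi_p(z)\preceq(1-\epsilon)\Phi_p(y)+\epsilon\,\Phi_p(y(p))\prec\Phi_p(y),$$

which contradicts (6). ◀

For a positive integer $q$, define

$$R_q=\Big\{\tfrac1q\big(A^\top w \bmod (q+1)\big):w\in\mathbb Z^m\Big\}\subseteq[0,1]^n,$$

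where remainders are taken componentwise in $\{0,\dots,q\}$. In particular, $R_1$ is the set of incidence vectors of symmetric differences of subfamilies of $N_1,\dots,N_m$.

▶ **Lemma 7.** *We have $|R_q|\le(q+1)^r$. If $x\in\{0,1\}^n$ and $q\,y(x)\in\mathbb Z^m$, then $y(x)=y(p)$ for some $p\in R_q$.*

**Proof.** The lattice $\{A^\top w:w\in\mathbb Z^m\}$ has a basis of $r$ vectors. The remainder of a lattice point modulo $q+1$ depends only on the remainders of its $r$ coordinates in this basis. This gives the bound on $|R_q|$.

Let $y=y(x)$ and $w=qy$, and let $p\in R_q$ be the vector defined by $w$. If $0\le a_i^\top y\le1$, then $a_i^\top w\in\{0,\dots,q\}$ is equal to its own remainder, and so $p_i=a_i^\top y$. By Lemma 6, $y(p)=y$. ◀

**Proof of Theorem 1.** Let $x\in\{0,1\}^n$. By Lemma 4, $Ty(x)\in\{0,1\}^m$ for a nonsingular matrix $T$ whose rows are vectors $a_i^\top$ and unit vectors. Expanding along the unit rows shows that $D=|\det T|$ is 1 or the absolute value of a subdeterminant of $A$. By Cramer's rule, $D\,y(x)\in\mathbb Z^m$.

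In case (iii), we have $D\le\Delta$, so $D$ has a multiple $q$ with $\Delta/2<q\le\Delta$. By Lemma 7, $y(x)$ belongs to

$$Y=\{y(p):p\in R_q,\ q\in\mathbb Z,\ \Delta/2<q\le\Delta\}.$$

This set does not depend on $x$ and has at most $\lceil\Delta/2\rceil(\Delta+1)^r$ elements. Lemma 3 now proves (iii). Taking $\Delta=1$ proves (i).

In case (ii), each row of $T$ has one or two nonzero entries. Consider the graph on $K$ that has an edge for each row with two nonzero entries, and mark node $k$ if the $k$-th unit vector is a row of $T$. Within a connected component, the entries of $y(x)$ agree up to sign modulo 1.

Every component contains a marked node or an odd cycle. Otherwise, the vector equal to $1$ and $-1$ on the two sides of its bipartition, and $0$ elsewhere, would be in the kernel of $T$. At a marked node or a node of an odd cycle, $2y_k(x)$ is an integer, and so the same holds throughout the component. Hence $2y(x)\in\mathbb Z^m$, and Lemmas 7 and 3 apply with $Y=\{y(p):p\in R_2\}$.

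Finally, $qR_q$ is the subgroup of $(\mathbb Z/(q+1)\mathbb Z)^n$ generated by the rows of $A$. It can be listed in polynomial time per element by starting from zero and repeatedly adding rows to the elements already found. Each $y(p)$ is then computed by linear programming, without reference to $X$. ◀

## 4 Proof of Theorem 2

All four parts follow from one construction. It turns a set of dual solutions into an instance in which each of them needs its own call to the solver.

▶ **Lemma 8.** *Suppose that $A$ has rank $m$, and let $B\subseteq N$ index $m$ linearly independent columns. Let $V\subset\mathbb R^m$ be a finite set with $|V|\ge2$ such that, for every $y\in V$,*

*(a) $0\le a_i^\top y\le1$ for all $i\in B$, and*

*(b) the columns $a_i$ with $a_i^\top y\in\{0,1\}$ span $\mathbb R^m$.*

*Then some replication of the family requires $|V|$ nominal problems. If $V\subset\mathbb R^m_+$, one can take $\lambda=0$.*

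**Proof.** *Step 1: common budgets.* Let $A_B$ be the matrix of the columns in $B$, let $\beta=|\det A_B|$, and let $\theta$ be a large integer. Set $D_i=2\theta$ for $i\in B$ and $D_i=2\beta$ for $i\notin B$, and let $b=\sum_{i\in N}(D_i/2)a_i$. For $y\in V$ and $i\notin B$, define

$$\delta_i^y=\begin{cases}D_i&\text{if }a_i^\top y<0,\\ D_i/2&\text{if }0\le a_i^\top y\le1,\\ 0&\text{if }a_i^\top y>1.\end{cases}$$

Define the other entries by the equation $A\delta^y=b$, that is,

$$\delta^y_B=\theta\mathbf 1+A_B^{-1}\sum_{i\notin B}(\beta-\delta_i^y)\,a_i .$$

The second term does not depend on $\theta$. It is integral, because $\beta-\delta_i^y\in\{0,\pm\beta\}$ for $i\notin B$ and $\beta A_B^{-1}$ is integral. We fix $\theta$ so large that $0<\delta_i^y<D_i$ for all $i\in B$ and $y\in V$. Define the integer vector $s^y$ by

$$s_i^y=\begin{cases}0&\text{if }a_i^\top y\le0,\\ \delta_i^y&\text{if }0<a_i^\top y<1,\\ D_i&\text{if }a_i^\top y\ge1.\end{cases}$$

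For $s\in\mathbb R^n$ and $z\in\mathbb R^m$, let

$$G(s,z)=b^\top z+\sum_{i\in N}\Big(s_i(1-a_i^\top z)^++(D_i-s_i)(-a_i^\top z)^+\Big).$$

*Step 2: each $y\in V$ is the unique minimizer of $G(s^y,\cdot)$.* Since $b=A\delta^y$, we have $G(s^y,z)=\sum_{i\in N}\varphi_i(a_i^\top z)$, where

$$\varphi_i(t)=\delta_i^yt+s_i^y(1-t)^++(D_i-s_i^y)(-t)^+.$$

The function $\varphi_i$ is convex. Its slopes on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ are $\delta_i^y-D_i$, $\delta_i^y-s_i^y$ and $\delta_i^y$, respectively.

If $a_i^\top y\notin\{0,1\}$, then the slope at $a_i^\top y$ is zero. Here we use that, by (a), $a_i^\top y\notin[0,1]$ only occurs for $i\notin B$. If $a_i^\top y\in\{0,1\}$, then $0<\delta_i^y<D_i$, so the slope is negative to the left of $a_i^\top y$ and positive to its right.

Thus $y$ minimizes every term of the sum, and any minimizer $z$ satisfies $a_i^\top z=a_i^\top y$ whenever $a_i^\top y\in\{0,1\}$. By (b), $z=y$. We write $G^y=G(s^y,y)$ and $C=\max_{y\in V}G^y$.

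*Step 3: the instance.* The new ground set consists of two identical halves. Each half contains $D_i$ copies of each item $i\in N$, all with interval $[0,1/2]$. For each $y\in V$, each half also contains an item $j_y$ with the fixed weight $(C-G^y)/2\ge0$. This item belongs to the same sets as item 1. We set $\lambda=\Lambda=b$. The uncertainty set is nonempty, since giving deviation $1/4$ to every item with interval $[0,1/2]$ satisfies (1).

Let $\xi^y$ be the incidence vector, on one half, of $j_y$ together with $s_i^y$ copies of each $i\in N$. For $y,y'\in V$, let $x^{y,y'}=(\xi^y,\xi^{y'})$. For $x=x^{y,y'}$, the function $g_x$ of the new instance is $G((s^y+s^{y'})/2,\cdot)$. As $G$ is affine in $s$, equation (4) gives

$$F(x^{y,y'})=C+\tfrac12\min_{z\in\mathbb R^m}\Big[\big(G(s^y,z)-G^y\big)+\big(G(s^{y'},z)-G^{y'}\big)\Big].$$

The minimum is attained. By Step 2,

$$F(x^{y,y})=C\qquad\text{and}\qquad F(x^{y,y'})>C\ \text{ for }y\ne y'.\tag{7}$$

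If we set $\lambda=0$ instead, the lower bounds in (1) are redundant, and the same formula holds with the minimum taken over $z\ge0$. So (7) remains true when $V\subset\mathbb R_+^m$.

*Step 4: hiding a solution.* Let $X_0=\{x^{y,y'}:y,y'\in V,\ y\ne y'\}$. Say that a weight vector $c$ *detects* $y$ if $cx^{y,y}<\min_{x\in X_0}cx$. Since $x^{y,y}+x^{y',y'}=x^{y,y'}+x^{y',y}$, no vector detects two distinct elements of $V$.

Suppose that an algorithm makes fewer than $|V|$ calls on $X_0$. Then some $y\in V$ is detected by none of them, so all answers of the solver are also valid for $X_0\cup\{x^{y,y}\}$. Given these answers on the larger set, the algorithm returns the same element of $X_0$. By (7), this element is not optimal. ◀

For part (iv), we need many points that satisfy (a) and (b). We use the theorem of Tikhomirov [13] that a $t\times t$ matrix with independent uniform $\pm1$ entries is singular with probability $(1/2+o(1))^t$. The link between this probability and hyperplanes spanned by 0/1 vectors is studied by Voigt and Ziegler [14]. Complementation of coordinates is also used by Bludov and Zuev [3] to count balanced collections.

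▶ **Lemma 9.** *Let $V_m$ be the set of $y\in[0,1]^m$ such that the vectors $a\in\{0,1\}^m$ with $a^\top y=1$ span $\mathbb R^m$. Then $|V_m|\ge2^{(1-o(1))m^2}$.*

**Proof.** Call a hyperplane *spanned* if it is the affine hull of points of $\{0,1\}^m$, and let $h_m$ be the number of spanned hyperplanes.

Choose $v^0,\dots,v^m\in\{0,1\}^m$ independently and uniformly. They are affinely dependent exactly when the matrix with rows $(1,2v^j-\mathbf 1)$ is singular. Multiplying these rows by independent random signs gives a uniform $\pm1$ matrix. So affine dependence has probability $\epsilon_m=2^{-m+o(m)}$.

Let $Z$ be the number of 0/1 points in the affine hull of $v^1,\dots,v^m$ if these $m$ points are affinely independent, and let $Z=0$ otherwise. If $v^0$ lies in this hull, all $m+1$ points are dependent. Hence $\mathbb E[Z]\le2^m\epsilon_m$. Put $\nu=2^{m+2}\epsilon_m=2^{o(m)}$. By Markov's inequality, $\Pr(Z>\nu)\le1/4$. Also, $\Pr(Z=0)\le\epsilon_m\le1/4$ for large $m$.

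Thus at least half of the $2^{m^2}$ tuples $(v^1,\dots,v^m)$ span a hyperplane that contains at most $\nu$ points of $\{0,1\}^m$. Each such hyperplane comes from at most $\nu^m$ tuples, and so

$$h_m\ge2^{m^2-1}/\nu^m=2^{(1-o(1))m^2}.$$

Replacing $a_k$ by $1-a_k$ for $k$ in a subset of $K$ permutes the spanned hyperplanes. For each of them, one of these $2^m$ maps makes its normal vector nonnegative. So at least $h_m/2^m$ spanned hyperplanes have an equation $w^\top a=t$ with $w\ge0$, and then $t\ge0$.

If $t=0$, choose $k$ with $w_k>0$. All 0/1 points of the hyperplane have $a_k=0$, so it is one of the $m$ coordinate hyperplanes. If $t>0$, let $y=w/t\ge0$. The hyperplane does not contain the origin, so its 0/1 points span $\mathbb R^m$. In particular, for each $k$, one of them has $a_k=1$, which gives $y_k\le1$. Hence $y\in V_m$. Distinct hyperplanes give distinct points, so $|V_m|\ge h_m/2^m-m$. ◀

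**Proof of Theorem 2.** (i) Keep $r$ linearly independent rows of $A$. The constraints of the other rows are made redundant by taking $\lambda_k=0$ and $\Lambda_k$ large, so we may assume that $r=m$. Choose any column basis $B$ and apply Lemma 8 to the set

$$V_B=\{y\in\mathbb R^m:a_h^\top y\in\{0,1\}\text{ for all }h\in B\},$$

which has $2^m$ elements.

(ii) By assumption, the $m$ unit vectors are columns of $A$. Completing a submatrix whose determinant has absolute value at least 2 with unit columns gives a column basis with the same property. We can pass from the unit basis to this one by exchanging one column at a time. Hence there are two bases that differ in one column and whose determinants have different absolute values.

Let $E$ be the union of their index sets, so that $|E|=m+1$. By Cramer's rule, there is a dependency $\sum_{h\in E}\alpha_ha_h=0$ in which $|\alpha_h|$ is the absolute value of the determinant of the columns in $E\setminus\{h\}$. So the nonzero values $|\alpha_h|$ are not all equal. The columns in $E$ are nonzero and nonnegative, so $\alpha$ has entries of both signs. It follows that there are $i,j\in E$ with $\alpha_i\alpha_j<0$ and $|\alpha_i|>|\alpha_j|$.

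Both $E\setminus\{i\}$ and $B=E\setminus\{j\}$ are bases. Define $y^*$ by $a_j^\top y^*=1$ and $a_h^\top y^*=0$ for $h\in E\setminus\{i,j\}$. Then $a_i^\top y^*=-\alpha_j/\alpha_i\in(0,1)$. So $y^*$ satisfies (a) and (b) and is not in $V_B$. Apply Lemma 8 to $V_B\cup\{y^*\}$.

(iii) Let $e_k$ be the $k$-th unit vector of size $m$. Let $f_0=0$ and $f_j=e_1+\dots+e_j$ for $j\ge 1$. We take $A$ with the columns

$$e_k+e_{\Delta+1}\ \ (1\le k\le\Delta),\qquad f_\Delta,\qquad e_k+f_j\ \ (\Delta+2\le k\le m,\ 0\le j\le\Delta-1).$$

For $\Delta=2$, every column has at most two nonzero entries.

If we delete row $\Delta+1$, the first $\Delta$ columns become unit vectors. On the other columns, rows $1,\dots,\Delta$ define nested sets and rows $\Delta+2,\dots,m$ define disjoint sets. This is a union of two laminar families, and adding unit columns preserves total unimodularity. So $A$ without row $\Delta+1$ is totally unimodular. That row has $\Delta$ nonzero entries, and expansion along it shows that all subdeterminants of $A$ are at most $\Delta$ in absolute value.

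Let $V\subset\mathbb R^m_+$ consist of the $(\Delta+1)^{m-\Delta-1}$ points with

$$y_1=\dots=y_\Delta=\tfrac1\Delta,\qquad y_{\Delta+1}=1-\tfrac1\Delta,\qquad y_k\in\big\{0,\tfrac1\Delta,\dots,1\big\}\ \text{ for }k\ge\Delta+2.$$

The first $\Delta+1$ columns have inner product 1 with each $y\in V$. They span the first $\Delta+1$ coordinates, because $\sum_{k\le\Delta}(e_k+e_{\Delta+1})-f_\Delta=\Delta e_{\Delta+1}$. Together with the columns $e_k$ for $k\ge\Delta+2$, they form a basis $B$ that satisfies (a).

Now let $k\ge\Delta+2$. If $y_k=0$, then $e_k^\top y=0$. If $y_k=t/\Delta$ with $t\ge1$, then $(e_k+f_{\Delta-t})^\top y=1$. Hence (b) holds as well, and Lemma 8 applies.

(iv) Let the columns of $A$ be all nonzero vectors of $\{0,1\}^m$, and let $B$ index the unit vectors. Apply Lemma 8 to the finite set $V_m\subset\mathbb R^m_+$ of Lemma 9. ◀

## 5 Concluding Remarks

We end with three remarks.

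First, the proofs of parts (i) and (iii) of Theorem 1 only use that $A$ is integral. They therefore also cover constraints $\lambda\le A\delta\le\Lambda$ with integer coefficients of either sign. The reduction also preserves approximation guarantees. Indeed, $\gamma(y)\ge0$ by (3) with $p=0$, and $c(y)\ge l$. So if $l\ge0$, solving each nominal problem within a factor $\alpha\ge1$ solves the robust problem within the same factor.

Second, the assumption in Theorem 2(ii) that each set has an item of its own cannot simply be dropped. The family $\{1,2\},\{2,3\},\{1,3\}$ has determinant $\pm2$, and its proper subdeterminants are $0$ or $\pm1$. By Lemma 4, either all $a_i^\top y(x)$ are in $\{0,1\}$ or $y(x)$ is integral. In both cases, Lemma 6 applies with $p=A^\top y(x)\bmod 2$. This vector is constant on the copies of an item, so $2^3$ nominal problems suffice for every replication. We leave open a characterization of the bound $2^r$ that covers such families.

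Third, the instances of Lemma 8 use many items and a specially constructed feasible set. Theorem 2 therefore does not exclude better bounds when $n$ is small relative to $2^m$, or for algorithms that exploit the structure of a particular nominal problem.
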